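# A DIRECT PROOF OF THE MARÉCHAL–YE APPROXIMATION THEOREM FOR CONDITION NUMBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be a nonempty compact convex set of nonzero symmetric positive semidefinite matrices. Maréchal and Ye proved that exact or asymptotically exact minimizers over $\Omega$ of the convex function $\lambda_1^{p+1}/\lambda_n^p$ cluster, as $p\to\infty$, only at minimizers of the condition number. We derive their theorem from one comparison of objective values and the continuity of the extreme eigenvalues. The proof uses no subdifferentials, optimality conditions, or convexity, and the errors need only be bounded. When $\Omega$ contains a positive definite matrix, the same comparison gives an explicit error bound.

**Key words.** condition numbers, convex approximation, inexact minimization, error bounds, pseudoconvexity

**AMS subject classifications.** 90C26, 90C25, 90C32

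## 1. Introduction.

This note concerns the problem

$$(\mathscr P)\quad\left|\begin{array}{ll}\text{minimize}&\kappa(A)\\ \text{subject to}&A\in\Omega.\end{array}\right.$$

Here $S_n$, $S_n^+$, and $S_n^{++}$ are the sets of symmetric, positive semidefinite, and positive definite $n\times n$ matrices. Throughout, $\Omega\subset S_n^+$ is nonempty, compact, and convex, and $0\notin\Omega$. The largest and smallest eigenvalues of $A$ are $\lambda_1(A)$ and $\lambda_n(A)$, and

$$\kappa(A)=\lambda_1(A)/\lambda_n(A)\in[1,\infty]\qquad(A\in S_n^+\setminus\{0\}),$$

with the value $\infty$ when $A$ is singular. One application, described in [7, Example 1.1], is the choice of a well-conditioned covariance matrix for portfolio selection.

Since $\kappa$ is not convex in general, Maréchal and Ye [7] introduced the convex problems

$$(\mathscr P_p)\quad\left|\begin{array}{ll}\text{minimize}&\kappa_p^p(A):=\lambda_1(A)\,\kappa(A)^p\\ \text{subject to}&A\in\Omega,\end{array}\right.$$

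where $p>0$. The objective equals $\lambda_1^{p+1}/\lambda_n^p$ on $S_n^{++}$, and it is extended by $\kappa_p^p(0)=0$. For $\varepsilon\ge0$, a matrix $A\in\Omega$ is an *$\varepsilon$-solution* of $(\mathscr P_p)$ if

$$\kappa_p^p(A)\le\kappa_p^p(B)+\varepsilon\qquad\text{for all }B\in\Omega.$$

Their main result says that if $p_k\to\infty$, then every cluster point of a sequence of $\varepsilon_k$-solutions of $(\mathscr P_{p_k})$ solves $(\mathscr P)$. They prove this for $\varepsilon_k=0$ [7, Theorem 5.1] and for $\varepsilon_k\downarrow0$ [7, Theorem 5.2].

Their proof works through stationarity. It computes the Clarke subdifferentials of $\kappa$ and of its approximations, passes to the limit in the optimality conditions, and uses the pseudoconvexity of $\kappa$ to show that the limit is a global minimizer. The inexact case also needs a sum rule for $\varepsilon$-subdifferentials and the approximation of $\varepsilon$-subgradients by subgradients at nearby points.

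Later, Lu and Pong [6] showed that $(\mathscr P)$ can be solved through a single convex program. That is a different reduction from the passage to the limit in $(\mathscr P_p)$. Chen, Womersley, and Ye [2] developed the nonsmooth analysis and a smoothing method for condition numbers of Gram matrices. We know of no published proof of the approximation theorem other than the original one.

Our proof compares values. Because $\kappa\ge1$, the error $\varepsilon$ can be absorbed into the factor $\lambda_1$, and a $p$th root then makes that factor disappear in the limit. This pattern of argument is classical for penalty methods [5] and for vanishing regularization [1]; indeed, $(\mathscr P_p)$ amounts to minimizing $\log\kappa+p^{-1}\log\lambda_1$. Our contribution is the observation that it proves both theorems of Maréchal and Ye at once, without any of the tools listed above.

The theorem is proved in section 5.1, **using only the continuity statement of section 2.1**. Sections 3 and 4 are included so that the other results announced in the abstract of [7] are covered too: the convexity of $(\mathscr P_p)$, and the Clarke regularity and strong pseudoconvexity of $\kappa$ on $S_n^{++}$.

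## 2. Preliminaries.

### 2.1. Extreme eigenvalues.

For $A\in S_n$, the numbers $\lambda_1(A)$ and $\lambda_n(A)$ are the maximum and minimum of $\langle x,Ax\rangle$ over unit vectors $x$. Hence $\lambda_1$ and $-\lambda_n$ are convex and Lipschitz. On $S_n^+\setminus\{0\}$ we have $\lambda_1>0$, so $\lambda_n/\lambda_1$ is a continuous map into $[0,1]$. Taking reciprocals, we see that *$\kappa$ is continuous from $S_n^+\setminus\{0\}$ into $[1,\infty]$.*

### 2.2. Nonsmooth analysis tools.

This subsection is needed only in section 4. Give $S_n$ the trace inner product. For $f$ Lipschitz near $B$, let $f'(B;H)$ be the one-sided directional derivative, and put

$$f^\circ(B;H)=\limsup_{A\to B,\ t\downarrow0}\frac{f(A+tH)-f(A)}{t},$$

$$\partial f(B)=\{V\in S_n\mid\langle V,H\rangle\le f^\circ(B;H)\text{ for all }H\in S_n\}.$$

The function $f$ is *Clarke regular* at $B$ if $f'(B;\cdot)$ exists and equals $f^\circ(B;\cdot)$. Following [7], a locally Lipschitz function $f$ is *strongly pseudoconvex* on $S_n^{++}$ if, for all $A,B\in S_n^{++}$ and $V\in\partial f(B)$, the inequality $\langle V,A-B\rangle\ge0$ implies $f(A)\ge f(B)$.

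We use two textbook facts about finite convex functions on $S_n$. They are Clarke regular, and their Clarke subdifferential is the subdifferential of convex analysis [3, Proposition 2.2.7]. The subdifferential of a sum of two such functions is the sum of their subdifferentials [8, Theorem 23.8].

## 3. Convexity of the approximating problems.

In [7], convexity is deduced from a criterion for homogeneous quasi-convex functions. It can also be read off from Young's inequality.

**Proposition 3.1.** *For $p>0$, the function $\kappa_p^p$ is convex and lower semicontinuous on $S_n^+$.*

*Proof.* We claim that

$$\kappa_p^p(A)=\sup_{t\ge0}\big\{(p+1)t^p\lambda_1(A)-p\,t^{p+1}\lambda_n(A)\big\}.$$

If $\lambda_n(A)>0$, differentiation in $t$ shows that the supremum is attained at $t=\kappa(A)$, with value $\lambda_1(A)\kappa(A)^p$. If $A$ is singular and nonzero, both sides are infinite. If $A=0$, both vanish. Thus $\kappa_p^p$ is a supremum of continuous convex functions of $A$. ∎

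In particular, $(\mathscr P_p)$ is a convex program, and it has a solution because $\Omega$ is compact.

## 4. The subdifferential of $\kappa$.

The auxiliary function $h$ below is the usual one of fractional programming [4]. The last step of the proof is the argument of [7, Proposition 5.2].

**Proposition 4.1.** *At every $B\in S_n^{++}$, the function $\kappa$ is Clarke regular and*

$$\partial\kappa(B)=\lambda_n(B)^{-1}\big(\partial\lambda_1(B)+\kappa(B)\,\partial(-\lambda_n)(B)\big).$$

*Moreover, $\kappa$ is strongly pseudoconvex on $S_n^{++}$.*

*Proof.* Let $h=\lambda_1-\kappa(B)\lambda_n$, a convex function on $S_n$, and let $u=1/\lambda_n-1/\lambda_n(B)$. On $S_n^{++}$,

$$\kappa-\kappa(B)=\frac{h}{\lambda_n}=\frac{h}{\lambda_n(B)}+hu.\tag{1}$$

Both $h$ and $u$ vanish at $B$ and are Lipschitz near $B$, say with constant $L$. For small $r$, their product is therefore $2L^2r$-Lipschitz on the ball of radius $r$ about $B$. Its difference quotients thus tend to zero as $A\to B$ and $t\downarrow0$. By (1) and the regularity of $h$,

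$$\kappa'(B;H)=\frac{h'(B;H)}{\lambda_n(B)}=\frac{h^\circ(B;H)}{\lambda_n(B)}=\kappa^\circ(B;H).$$

Hence $\kappa$ is regular at $B$ and $\partial\kappa(B)=\partial h(B)/\lambda_n(B)$. The sum rule gives the stated formula.

Now let $V\in\partial\kappa(B)$ and $A\in S_n^{++}$ satisfy $\langle V,A-B\rangle\ge0$. Convexity of $h$ gives $h(A)\ge\lambda_n(B)\langle V,A-B\rangle\ge0$, so $\kappa(A)\ge\kappa(B)$ by (1). ∎

## 5. Convergence of approximate solutions.

### 5.1. Exact and inexact approximation.

**Theorem 5.1.** *Let $(p_k)$ be a sequence of positive numbers tending to infinity, let $(\varepsilon_k)$ be a bounded sequence of nonnegative numbers, and let $A_k$ be an $\varepsilon_k$-solution of $(\mathscr P_{p_k})$. Then $(A_k)$ has a cluster point, and each of its cluster points is a global solution of $(\mathscr P)$.*

*Proof.* Cluster points exist because $\Omega$ is compact. Let $\bar A\in\Omega$ be one, and pass to a subsequence so that $A_k\to\bar A$. Fix $B\in\Omega$. Since $\kappa(B)\ge1$,

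$$\lambda_1(A_k)\,\kappa(A_k)^{p_k}\ \le\ \lambda_1(B)\,\kappa(B)^{p_k}+\varepsilon_k\ \le\ \big(\lambda_1(B)+\varepsilon_k\big)\,\kappa(B)^{p_k}.\tag{2}$$

Therefore

$$\kappa(A_k)\le\left(\frac{\lambda_1(B)+\varepsilon_k}{\lambda_1(A_k)}\right)^{1/p_k}\kappa(B).$$

The fraction is bounded and bounded away from zero, because $\lambda_1(A_k)\to\lambda_1(\bar A)>0$ and $\lambda_1(B)>0$. Its $p_k$th root therefore tends to $1$, and the continuity of $\kappa$ gives $\kappa(\bar A)\le\kappa(B)$. ∎

The cases $\varepsilon_k=0$ and $\varepsilon_k\downarrow0$ are Theorems 5.1 and 5.2 of [7]. The inequalities above hold in $[0,\infty]$, so singular matrices need no separate treatment. The convexity of $\Omega$ was not used.

### 5.2. An error bound and the limiting solution.

Inequality (2) also shows how large $p$ should be and which solutions are reached. Suppose that $\Omega$ contains a positive definite matrix, so that the optimal value $\kappa^*$ of $(\mathscr P)$ is finite. By continuity, the solution set of $(\mathscr P)$ is nonempty and compact. Let $\mu$ be the minimum of $\lambda_1$ on that set, and let $m=\min_\Omega\lambda_1>0$.

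**Proposition 5.1.** *If $\Omega\cap S_n^{++}\ne\emptyset$, then every $\varepsilon$-solution $A$ of $(\mathscr P_p)$ satisfies*

$$\kappa(A)\le\Big(\frac{\mu+\varepsilon}{m}\Big)^{1/p}\kappa^*\qquad\text{and}\qquad\lambda_1(A)\le\mu+\varepsilon.$$

*Proof.* Apply (2) to $A$, $p$, and $\varepsilon$, taking for $B$ a solution of $(\mathscr P)$ with $\lambda_1(B)=\mu$. This gives

$$\lambda_1(A)\,\big(\kappa(A)/\kappa^*\big)^p\le\mu+\varepsilon.$$

The first factor on the left is at least $m$, and the second is at least $1$. ∎

Under this hypothesis, put $M=\max_\Omega\lambda_1$ and let $\delta>0$. The first bound gives $\kappa(A)\le(1+\delta)\kappa^*$ whenever

$$p\ge\frac{\log\big((M+\varepsilon)/m\big)}{\log(1+\delta)}.$$

By the second bound, if $\varepsilon_k\to0$ in Theorem 5.1, then every cluster point $\bar A$ has the least spectral norm among the solutions of $(\mathscr P)$. In particular, $t\bar A\notin\Omega$ for $0<t<1$, which is the property of the limit stated in [7, Proposition 5.3].

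## 6. Conclusion.

The approximation theorem of Maréchal and Ye follows, in both its exact and inexact forms, from inequality (2) and the continuity of $\kappa$. Convexity makes the problems $(\mathscr P_p)$ tractable, and pseudoconvexity makes stationarity sufficient for optimality in $(\mathscr P)$ at positive definite points. Neither is needed to prove convergence.
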